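# Information Without Knowing the Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Franceschetti showed that the deterministic entropy and capacity of energy-constrained bandlimited signals are proportional to the bandwidth and logarithmic in the signal to noise ratio $S$, and proposed an extension to sparse multi-band signals. We treat the signals whose spectrum fills at most a fraction $\alpha$ of a given band, in unknown positions and in any number of pieces. We let the observation time $T\to\infty$, and then $\alpha S\to0$ with $S\ge1$. In this limit we determine the leading coefficients of the $\epsilon$-entropy, the zero-error $2\epsilon$-capacity, the $(\epsilon,\delta)$-capacity, and the error exponent at every fixed fraction of the latter. The first two are given by one function of the largest prolate spheroidal eigenvalue, and they meet Rankin's bound between packing and covering. Up to logarithmic factors, they grow like $S$ for large $S$, while the $(\epsilon,\delta)$-capacity grows like $\sqrt S$. For $\alpha S\ge1$ the logarithmic law returns, with the whole bandwidth as its coefficient. The entropy formula with the occupied bandwidth holds for $o(T)$ sub-bands, and fails in wide bands once their number may be proportional to $T$.

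## I. Introduction

Kolmogorov measured the information in a class of functions by counting the balls that cover it and the balls that can be packed in it [1]. Lim and Franceschetti [2] carried out this count for real signals of energy at most $E$ and spectrum in $[-\Omega,\Omega]$, observed for a long time $T$ at resolution $\epsilon$. For $S=E/\epsilon^2\geq 1$, they found an entropy of $(\Omega/\pi)\ln\sqrt S$ per unit time. They also placed two notions of capacity within an additive term of order $\Omega$ of this value. Their conclusion was that Shannon's logarithmic law survives the removal of probability. One of the extensions they proposed concerns multi-band signals of sparse support [2, Sec. IV].

The natural guess for this extension is to replace $\Omega$ by the occupied bandwidth $\Omega'$. The guess is right for the entropy when the spectrum is a fixed, known set [3]. It also agrees with the dimension count for an unknown spectrum whose band edges lie on a grid fixed before $T$ grows [4]. We show that it is wrong when only the measure of the spectrum is known, and we find the laws that replace it.

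### A. Capacity and packing

A sub-band much narrower than $1/T$ delivers only a small part of its energy to the observation window. However, many such sub-bands fit within a given occupied bandwidth, and the position of each carries information. Balancing these two effects gives a zero-error rate that is essentially linear in $S$.

The upper bound on the zero-error capacity in [2] rests on an inequality of Blichfeldt. The same inequality gives Rankin's bound [5]: a ball of radius less than $\sqrt2\,\epsilon$ holds boundedly many points at mutual distance $2\epsilon$. The capacity per unit time is therefore at most the entropy at any radius below $\sqrt2\,\epsilon$. For a single band this argument is not tight [6], and the capacity is unknown. For sparse multi-band signals we show that it is asymptotically tight. In particular, the constant $\sqrt2$ cannot be improved for general classes of bandlimited signals.

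When a small overlap between noise balls is allowed, [2] gives an achievable error exponent that is a straight line. For sparse multi-band signals we obtain the true asymptotic exponent, with a matching converse at every fixed fraction of capacity.

### B. Entropy and covering

All our sharp converses follow from one covering estimate. The difficulty in proving it is that the spectrum is an arbitrary measurable set, and that different parts of the spectrum are not orthogonal on the observation window. We show that every signal can be approximated by keeping a small number of short frequency intervals, and we bound this number with the sharp constant.

Section II describes the results. Section III gives the model and the quoted facts, and Section IV discusses two applications. Section V contains the precise statements and their proofs. The Appendix compares the results with earlier work and proves a classical lemma.

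## II. Description of the results

We consider real signals of energy at most $E$ whose spectrum is a subset of $[-\Omega,\Omega]$ of measure at most $2\Omega'$. The subset may depend on the signal. Put

$$\alpha=\Omega'/\Omega,\qquad S=E/\epsilon^2 .$$

Information is measured in nats, and a bar denotes a quantity per unit time as $T\to\infty$.

Let $\Lambda(w)$ be the largest fraction of its energy that a function with spectrum in an interval of $w$ hertz can place in one second. This is the largest prolate spheroidal eigenvalue at time-bandwidth product $w$. Define

$$h(S)=\sup_{w>0}\ \frac1w\left(1-\frac1{S\Lambda(w)}\right). \tag{1}$$

This function vanishes for $S\le1$, is positive for $S>1$, and equals $S/4-O(1/S)$ for large $S$.

### A. Capacity

For fixed $S>2$ and $\alpha\to0$, the zero-error capacity satisfies

$$\bar C_{2\epsilon}\sim h(S/2)\,\frac{\Omega'}{2\pi}\ln\frac1{\alpha S}. \tag{2}$$

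For $S\ge1$, $\alpha S\to0$ and $0<\delta<1$, the $(\epsilon,\delta)$-capacity satisfies

$$\bar C^\delta_\epsilon\sim C_*:=\frac{\Omega}{2\pi}\sqrt{\frac{\alpha S}{2}\ln\frac1{\alpha S}} . \tag{3}$$

In the same limit, the best error exponent at rate $rC_*$, for fixed $0<r<1$, is asymptotic to $\mathsf e(r)\,C_*$, where

$$\mathsf e(r)=\begin{cases}\dfrac1{8r}, & 0<r\le\dfrac{\sqrt2}4,\\[2mm] \dfrac1{\sqrt2}-r, & \dfrac{\sqrt2}4< r\le\dfrac{3\sqrt2}8,\\[2mm] \dfrac{(b^2-1)^2}{2b^3}, & r=\dfrac{b^2+1}{2b^3},\quad 1<b<\sqrt2 .\end{cases} \tag{4}$$

The last line covers $3\sqrt2/8<r<1$, and $\mathsf e$ is continuous. The slope $-1$ of the exponent in [2] occurs only on the middle range.

### B. Entropy

For fixed $S>1$ and $\alpha\to0$,

$$\bar H_\epsilon\sim h(S)\,\frac{\Omega'}{2\pi}\ln\frac1{\alpha S}. \tag{5}$$

Comparison with (2) gives $\bar C_{2\epsilon}\sim\bar H_{\sqrt2\epsilon}$ for $S>2$. Both (2) and (5) remain valid when $S\to\infty$, provided that $\alpha S\to0$.

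For $\alpha S\ge1$, the entropy and both capacities equal $(\Omega/\pi)(\ln\sqrt{\alpha S}+O(1))$. In this range sparsity multiplies the signal to noise ratio by $\alpha$ and removes no degrees of freedom.

The natural guess $\bar H_\epsilon=(\Omega'/\pi)\ln\sqrt S$ is correct if the number of sub-bands is restricted to $o(T)$. If $\kappa T$ sub-bands are allowed, for any $\kappa>0$, it fails for every $S>1$ once $\Omega$ is large enough.

### C. Summary

Table I collects the leading terms.

**Table I. One known band and an unknown sparse spectrum**

| | One known band $[-\Omega',\Omega']$, from [2] | Unknown spectrum, $1\ll S\ll1/\alpha$ | Unknown spectrum, $S\gg1/\alpha$ |
|---|---|---|---|
| $\bar H_\epsilon$ | $\frac{\Omega'}{\pi}\ln\sqrt S$ | $\frac{\Omega' S}{8\pi}\ln\frac1{\alpha S}$ | $\frac\Omega\pi\ln\sqrt{\alpha S}$ |
| $\bar C_{2\epsilon}$ | $\frac{\Omega'}{\pi}(\ln\sqrt S+O(1))$ | $\frac{\Omega' S}{16\pi}\ln\frac1{\alpha S}$ | $\frac\Omega\pi\ln\sqrt{\alpha S}$ |
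| $\bar C^\delta_\epsilon$ | $\frac{\Omega'}{\pi}(\ln\sqrt S+O(1))$ | $C_*$ | $\frac\Omega\pi\ln\sqrt{\alpha S}$ |

We do not obtain exact values at a fixed $\alpha S$, and the zero-error capacity of a single band remains open.

## III. The signals' space

### A. Energy-constrained, multi-band functions

Let $\mathcal B_\Omega$ be the set of real $f\in L^2(\mathbb R)$ with $\int f^2\le E$ and spectrum in $[-\Omega,\Omega]$. For $0<\Omega'\le\Omega$, let $\mathcal B\subset\mathcal B_\Omega$ consist of the functions whose Fourier transform is nonzero on a set of measure at most $2\Omega'$. This is the class of [4], with an energy constraint. The norm $\|\cdot\|$ is that of $L^2[-T/2,T/2]$.

In the proofs we replace $f(t)$ by $\sqrt T f(Tt)$, so that the window becomes $I=[-\frac12,\frac12]$. Put

$$n=\frac{\Omega T}{2\pi},\qquad k=\alpha n=\frac{\Omega' T}{2\pi},\qquad N_0=2n .$$

The members of $\mathcal B$ are then the functions

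$$f(t)=\sqrt2\,\operatorname{Re}\int_0^nF(\xi)e^{2\pi\mathrm i\xi t}\,d\xi,\qquad \int|F|^2\le E,\qquad |\{F\ne0\}|\le k . \tag{6}$$

By Cauchy–Schwarz,

$$\int|F|\le\sqrt{kE}. \tag{7}$$

We write $f_U$ for the signal obtained by replacing $F$ with $F\mathbf 1_U$.

### B. Prolate spheroidal functions

Let $\psi_1,\psi_2,\dots$ be the prolate spheroidal basis for the band $[-\Omega,\Omega]$ [7]. These functions are orthonormal on the line and orthogonal on the window, where their energies are $\lambda_1>\lambda_2>\cdots$. We use two further properties.

*Property 1* ([8]; see [2, Sec. III-B]). For every $0<\nu<1$, we have $\lambda_{\lfloor(1-\nu)N_0\rfloor}\to1$ and $\lambda_{\lfloor(1+\nu)N_0\rfloor}\to0$ as $T\to\infty$.

We may therefore fix integers $N=N(T)$ with $N/N_0\to1$ and $\lambda_{N+1}\to0$. Any such choice will do. Let $V$ be the span of $\psi_1,\dots,\psi_N$ on the window, and let $\Pi$ be the orthogonal projection onto $V$. Every signal with spectrum in the band satisfies

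$$\|f-\Pi f\|^2\le\lambda_{N+1}\int_{\mathbb R}f^2 . \tag{8}$$

*Property 2* (Abreu and Speckbacher [9, Thm. 1.1]). Let $g\in L^2(\mathbb R)$ be complex-valued with spectrum in $[-\frac12,\frac12]$ hertz. Then $\int_U|g|^2\le\Lambda(w)\int_{\mathbb R}|g|^2$ for every measurable set $U$ of measure $w$.

Taking adjoints and rescaling gives the form we need. If the spectrum of $u\in L^2(\mathbb R)$ has measure $w$ and $I'$ is an interval of length $\tau$, then

$$\int_{I'}|u|^2\le\Lambda(\tau w)\int_{\mathbb R}|u|^2 . \tag{9}$$

Property 2, from a recent preprint, settles a conjecture of Donoho and Stark [10]. We need it only for the exact function $h$ in the upper bounds of Theorem 1. Cauchy–Schwarz gives (9) with $\tau w$ in place of $\Lambda(\tau w)$. With that weaker bound our proof gives $S/4$ in place of $h(S)$, which suffices for every other result.

### C. $\epsilon$-entropy and $\epsilon$-capacity

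Let $H_\rho$ be the logarithm of the least number of closed balls of radius $\rho$ that cover $\mathcal B$. Let $C_d$ be the logarithm of the largest number of signals in $\mathcal B$ with mutual distances greater than $d$.

We allow the covering balls to have arbitrary centers, whereas [2] takes the centers in the class. The conventions agree for a closed convex set such as $\mathcal B_\Omega$, and Theorem 1 is proved under both.

Barred quantities are obtained by dividing by $T$ and letting $T\to\infty$. We do not assume that these limits exist. Every upper bound is proved for the upper limit, and every lower bound for the lower limit.

### D. $(\epsilon,\delta)$-capacity

Volume requires a finite-dimensional space. As in [2, Thm. 2], we work in a prolate subspace of dimension asymptotic to $N_0$, here $V$.

A codebook $f_1,\dots,f_M\in\mathcal B$ gives points $\mathbf x_i=\Pi f_i$. Consider the ball of radius $\epsilon$ in $V$ about $\mathbf x_i$, and the fraction of its volume that is at least as close to some $\mathbf x_j$, $j\ne i$, as to $\mathbf x_i$. The error measure $\Delta$ is the average of this fraction over $i$.

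The capacity $C^\delta_\epsilon$ is the logarithm of the largest $M$ for which $\Delta\le\delta$ is possible. The error exponent is

$$\mathsf{Er}(R)=\lim_{T\to\infty}-\frac1T\ln\inf\{\Delta:\ M\ge e^{RT}\},$$

with the same convention on upper and lower limits.

### E. Technical approach

The packings use narrow prolate pulses at widely spaced frequencies, and a code over a large alphabet selects the frequencies.

For the covering, we cut the frequency axis into blocks separated by guard intervals, so that the energies of the blocks nearly add on the window. We then keep the strongest blocks. To leading order, describing a signal costs as much as naming these blocks.

Rankin's bound connects the packing with the covering. For the error exponent, the covering confines many codewords to one small ball, where the classical converse for the Gaussian channel of unlimited bandwidth applies.

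## IV. Applications

*Zero-error communication.* Suppose that a transmitter may occupy a total bandwidth $\Omega'$, placed as it likes within a band $\Omega$. If $S<2$, Lemma 2 below shows that its zero-error rate vanishes for every $\Omega$. If $S>2$, the rate is unbounded as $\Omega\to\infty$, and (2) gives its growth. By [2, App. B], this is also Nair's maximin information rate for the channel.

*Blind sensing.* In [4], multi-band signals are recovered from measurements taken at any rate above $2\Omega'/\pi$. Below the Nyquist rate, such recovery cannot be stable uniformly over $\mathcal B$.

To see this, take $M\le(1-\nu)N_0$ continuous linear measurements on the window, with $\nu>0$ fixed. Some $f$ of energy $\alpha E$ in the span of $\psi_1,\dots,\psi_{M+1}$ has all measurements zero, and $\|f\|^2\ge\alpha E\lambda_{M+1}$. By Theorem 3, both $f$ and $-f$ are limits of signals in $\mathcal B$. Hence, for any positive tolerance on the measurement error, the worst-case reconstruction error is at least $(1-o(1))\sqrt{\alpha E}$.

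## V. The proofs

We begin with eight lemmas. The first six concern packing and covering, and the last two concern the error measure. Constants in $O(\cdot)$ are absolute, and those in $O_\eta(\cdot)$ depend only on $\eta$. We set $\Lambda(0)=0$.

**Lemma 1.** *The function $\Lambda$ is nondecreasing, tends to $1$ at infinity, and satisfies*

$$w\left(1-\frac{\pi^2w^2}{36}\right)\le\Lambda(w)\le\min(w,1),\qquad \Lambda(w)\ge\tfrac12\min(w,1). \tag{10}$$

*The function $h$ vanishes on $(0,1]$ and is positive on $(1,\infty)$. It satisfies $h(S)\le S/4$, and $h(S)=S/4-O(1/S)$ as $S\to\infty$. For $\theta\ge1$,*

$$0\le h(\theta S)-h(S)\le\theta(\theta-1)S. \tag{11}$$

*Proof.* Monotonicity and the limit follow from the definition, and the upper bound in (10) follows from Cauchy–Schwarz. The function $g(t)=\sqrt w\,\sin(\pi wt)/(\pi wt)$ has unit energy and satisfies $g^2\ge w(1-\pi^2w^2t^2/3)$. Integrating over $I$ gives the first lower bound. The second follows from the first and from monotonicity.

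Letting $w\to\infty$ in (1) shows that $h\ge0$. Since $\sup\Lambda=1$, we have $h(S)>0$ exactly when $S>1$. The bound $\Lambda(w)\le w$ gives $h(S)\le S/4$, and the choice $w=2/S$ gives the asymptotic formula.

Finally, suppose that the expression in (1) is positive at $w$ and $\theta S$. Then $w\ge\Lambda(w)>1/(\theta S)$. Replacing $\theta S$ by $S$ lowers the expression by $(1-1/\theta)/(Sw\Lambda(w))\le\theta(\theta-1)S$. ∎

**Lemma 2** (Rankin [5]). *Among $M\ge2$ points in a ball of radius $\rho$ of a Hilbert space, two are at squared distance at most $2\rho^2M/(M-1)$. Consequently, for any class of signals,*

$$\bar C_d\le\bar H_\rho\qquad\text{whenever } d>\sqrt2\,\rho. \tag{12}$$

*Proof.* Place the center at the origin. Then

$$\sum_{i,j}\|\mathbf x_i-\mathbf x_j\|^2=2M\sum_i\|\mathbf x_i\|^2-2\Big\|\sum_i\mathbf x_i\Big\|^2\le2M^2\rho^2.$$

This proves the first claim. It also shows that each ball of a covering contains at most $d^2/(d^2-2\rho^2)$ points of a packing, a bound independent of $T$. ∎

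**Lemma 3.** *Let $0<\eta<1$, $L=\lceil4\pi/\eta^2\rceil$ and $0<w\le1/\eta$. Let $g$ be the real prolate function of unit energy with spectrum in $[-w/2,w/2]$ and $\int_Ig^2=\Lambda(w)$. The functions*

$$\phi_j(t)=\sqrt2\,g(t)\cos(2\pi jLt),\qquad j\ge1,$$

*are orthonormal on the line, and every finite real sequence $(y_j)$ satisfies*

$$\Big\|\sum_jy_j\phi_j\Big\|^2\ge(1-\eta)\Lambda(w)\sum_jy_j^2 . \tag{13}$$

*Proof.* The intervals $\pm jL+[-w/2,w/2]$ are disjoint, which gives orthonormality.

The function $2(\sum_jy_j\cos2\pi jLt)^2$ has period $1/L$ and mean $\sum_jy_j^2$. Divide $I$ into $L$ equal intervals $I_i$. The left side of (13) is at least $\sum_jy_j^2$ times

$$\frac1L\sum_i\min_{I_i}g^2\ \ge\ \int_Ig^2-\frac1L\int_I|(g^2)'|\ \ge\ \Lambda(w)-\frac{2\pi w}L .$$

The last step uses Cauchy–Schwarz and $\|g'\|_{L^2(\mathbb R)}\le\pi w$. By (10), $w/\Lambda(w)\le2/\eta$, so $2\pi w/L\le\eta\Lambda(w)$. ∎

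Our codebooks are built from these functions. Let $m,q$ be positive integers with $mw\le k$ and $2mqL\le n$. To each word $c\in\{1,\dots,q\}^m$ associate the signal

$$f_c=\sqrt{E/m}\ \sum_{i=1}^m\phi_{(i-1)q+c_i}. \tag{14}$$

It has energy $E$, and its positive spectrum lies in $m$ intervals of length $w$ within $[0,n]$. Hence $f_c\in\mathcal B$.

**Lemma 4.** *For every $0<\eta<1$ there is an integer $G\ge1$ with the following property. Let $f$ be as in (6), and let $U_j\subset[G,\infty)$ be finitely many intervals at mutual distance at least $G$. Put $w_j=|U_j\cap\{F\ne0\}|$ and $e_j=\int_{U_j}|F|^2$. Then*

$$\Big\|\sum_jf_{U_j}\Big\|^2\le\sum_j\Lambda\big((1+\eta)w_j\big)\,(1+\eta)e_j .$$

*Proof.* We use a bandlimited majorant of the window, as in the large sieve [11]. The Fejér kernel $K(t)=G\big(\sin(\pi Gt)/(\pi Gt)\big)^2$ has integral one, and its Fourier transform vanishes for $|\xi|\ge G$. Choose $G$ so that $\int_{|t|\le\eta/2}K\ge1/(1+\eta)$. Then

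$$\varphi=(1+\eta)\,\mathbf 1_{(1+\eta)I}*K\ \ge\ \mathbf 1_I .$$

Let $u_j(t)=\int_{U_j}F(\xi)e^{2\pi\mathrm i\xi t}d\xi$ and $u=\sum_ju_j$. We have $(\sum_jf_{U_j})^2=|u|^2+\operatorname{Re}u^2$. The function $u^2$, and the products $u_i\bar u_j$ with $i\neq j$, contain no frequency in $(-G,G)$. Their integrals against $\varphi$ therefore vanish, and

$$\Big\|\sum_jf_{U_j}\Big\|^2\le\sum_j\int\varphi\,|u_j|^2=(1+\eta)\sum_j\int K(y)\int_{y+(1+\eta)I}|u_j(t)|^2\,dt\,dy .$$

Now apply (9) to the inner integral. ∎

**Lemma 5.** *Let $w_j,e_j\ge0$ be finitely many numbers with $\sum w_j\le k_0$ and $\sum e_j\le E_0$, where $E_0>0$. Let $D>0$. One can remove at most $k_0h(E_0/D)+1$ indices so that the remaining terms $\Lambda(w_j)e_j$ sum to at most $D$.*

*Proof.* Put $x_j=\Lambda(w_j)e_j$ and $S_0=E_0/D$. Ignore the zero terms and order the others so that $x_1\ge x_2\ge\cdots$. We may assume that $\sum x_j>D$. Let $s$ be the largest index with $\sum_{j\ge s}x_j>D$. Removing the first $s$ indices suffices, so we must bound $s$.

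Put $\theta_j=\min(1,x_j/x_s)$. Then

$$\sum_j\theta_j>s-1+\frac D{x_s},\qquad \sum_j\frac{\theta_j}{S_0\Lambda(w_j)}\le\sum_j\frac{e_j}{S_0x_s}\le\frac D{x_s}.$$

Subtracting and using (1), we obtain

$$s-1<\sum_j\theta_j\left(1-\frac1{S_0\Lambda(w_j)}\right)\le h(S_0)\sum_j\theta_jw_j\le k_0h(S_0).\qquad∎$$

**Lemma 6.** *Let $U\subset[0,\infty)$ be a union of $d$ intervals $[\nu,\nu+1)$ with $\nu$ an integer. Consider all signals $\sqrt2\operatorname{Re}\int_UF(\xi)e^{2\pi\mathrm i\xi t}d\xi$ with $\int|F|\le\gamma$. They can be covered by $\exp\big(O(\sqrt d\,\gamma/\rho)\big)$ balls of radius $\rho$.*

*Proof.* We first cover the $\ell_1$ ball of radius $\gamma$ in $\mathbb R^D$ by Euclidean balls, using Maurey's argument [12]. If $\rho\ge\gamma$, the ball centered at the origin suffices. Otherwise let $s=\lceil\gamma^2/\rho^2\rceil\le2\gamma^2/\rho^2$.

Each point of the $\ell_1$ ball is the mean of a random vertex. The average of $s$ independent copies of that vertex has mean squared distance at most $\gamma^2/s\le\rho^2$ from the point. The possible averages are therefore the centers of a covering, and their number is at most

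$$\binom{2D+s}{s}=\sum_i\binom{2D}i\binom si\le\sum_i\frac{(2Ds)^i}{(i!)^2}\le e^{2\sqrt{2Ds}}\le e^{4\sqrt D\,\gamma/\rho}.$$

Next, expand the exponential about the left endpoint of each unit interval:

$$f(t)=\sqrt2\operatorname{Re}\sum_{p\ge0}(2t)^p\sum_\nu c_{p,\nu}e^{2\pi\mathrm i\nu t},\qquad c_{p,\nu}=\frac{(\pi\mathrm i)^p}{p!}\int_\nu^{\nu+1}(\xi-\nu)^pF(\xi)\,d\xi .$$

As a vector in $\mathbb R^{2d}$, $(c_{p,\nu})_\nu$ has $\ell_1$ norm at most $\gamma_p=\sqrt2\,\gamma\pi^p/p!$. Approximate it within Euclidean distance $\rho_p=2^{-p}\rho/(2\sqrt2)$ by the covering above. For large $p$ the approximation is zero.

On $I$ we have $|2t|\le1$, and the exponentials are orthonormal. The total error is thus at most $\sqrt2\sum_p\rho_p=\rho$. The logarithm of the number of approximations is at most

$$\sum_p4\sqrt{2d}\,\gamma_p/\rho_p=16\sqrt2\,e^{2\pi}\sqrt d\,\gamma/\rho.\qquad∎$$

For a given codebook, let $\Delta_\sigma$ be the error measure when the noise uniform in a ball is replaced by white Gaussian noise in $V$, of variance $\sigma^2\epsilon^2/N_0$ per coordinate.

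**Lemma 7.** *Fix $0<\eta<1$. There is $c_\eta>0$ such that, as $T\to\infty$ and uniformly over codebooks,*

$$\Delta\le(1+o(1))\,\Delta_{1+\eta},\qquad \Delta_{1-\eta}\le(1+o(1))\,\Delta+e^{-c_\eta n}.$$

*Proof.* A noise vector $\mathbf z$ causes an error at $\mathbf x_i$ exactly when $2\langle\mathbf z,\mathbf x_j-\mathbf x_i\rangle\ge\|\mathbf x_j-\mathbf x_i\|^2$ for some $j\ne i$. The error measure for noise uniform on a sphere is therefore a nondecreasing function of the radius. Both $\Delta$ and $\Delta_\sigma$ are averages of this function over the norm of the noise.

The norm of the uniform noise lies in $[(1-\eta/2)\epsilon,\epsilon]$ with probability tending to one, and never exceeds $\epsilon$. Since $N/N_0\to1$, the Gaussian norm for $\sigma=1+\eta$ exceeds $\epsilon$ with probability tending to one. For $\sigma=1-\eta$, Chernoff's bound shows that it exceeds $(1-\eta/2)\epsilon$ with probability at most $e^{-c_\eta n}$. Both inequalities follow. ∎

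**Lemma 8** ([13], [14]). *Fix $0<v<p$. Suppose that at least $e^{vA}$ codewords lie in a Euclidean ball of squared radius $pA$, and that the noise is white Gaussian of variance $1/2$ per coordinate. As $A\to\infty$, uniformly in the dimension and the codebook, every decoder has average error probability at least $\exp\big(-(E_\infty(p,v)+o(1))A\big)$, where*

$$E_\infty(p,v)=\begin{cases}p/2-v,& v\le p/4,\\ (\sqrt p-\sqrt v)^2,& v\ge p/4.\end{cases}$$

A proof is included in Appendix B.

### A. Main theorems for small $\alpha S$

**Theorem 1.** *We have*

$$\bar H_\epsilon=\big(h(S)+o(1)\,S\big)\frac{\Omega'}{2\pi}\ln\frac1{\alpha S},\qquad \bar C_{2\epsilon}=\big(h(S/2)+o(1)\,S\big)\frac{\Omega'}{2\pi}\ln\frac1{\alpha S},$$

*where $o(1)\to0$ as $\alpha S\to0$, uniformly in $S\ge1$.*

*Proof.* Fix a small $\eta>0$. We bound the capacity from below and the entropy from above, and then connect the two by Lemma 2.

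*Lower bound.* Let $L$ be as in Lemma 3. Let $d>0$ and $0<w\le1/\eta$, and suppose that

$$\beta:=\frac{d^2}{2(1-\eta)\Lambda(w)E}<1,\qquad q:=\left\lfloor\frac w{2\alpha L}\right\rfloor\ge1 .$$

With $m=\lfloor k/w\rfloor$, the conditions for (14) hold. By (13), two words that differ in more than $\beta m$ positions give signals at distance greater than $d$.

At most $2^mq^{\beta m}$ words differ from a given word in at most $\beta m$ positions. Gilbert's greedy selection therefore yields a packing of at least $2^{-m}q^{(1-\beta)m}$ signals, and

$$\bar C_d\ge\frac{\Omega'}{2\pi w}\big[(1-\beta)\ln q-\ln2\big]. \tag{15}$$

Now take $d=2\epsilon$ and $S'=(1-\eta)S/2$, so that $\beta=1/(S'\Lambda(w))$. Assume that $\alpha S\le1/(2L)$.

If $h(S')>2\eta$, choose $w$ with $(1-\beta)/w\ge h(S')-\eta$. Then $\beta<1$ and $w<1/\eta$. Moreover $w\ge\Lambda(w)>1/S'>2/S$, which gives $q\ge1/(2L\alpha S)\geq 1$. By (15),

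$$\bar C_{2\epsilon}\ge\frac{\Omega'}{2\pi}\left[(h(S')-2\eta)\ln\frac1{2L\alpha S}-S\right].$$

If $h(S')\le2\eta$, this inequality is trivial. Using Lemma 1 and $S\ge1$, we conclude that

$$\bar C_{2\epsilon}\ge\frac{\Omega'}{2\pi}\left[\big(h(S/2)-O(\eta)S\big)\ln\frac1{\alpha S}-O_\eta(S)\right]. \tag{16}$$

*Upper bound.* In this part we assume only that $S>0$ and $\alpha S\le1$. Let $G$ be as in Lemma 4, let $P=\lceil\eta^{-3}\rceil$, and let $f\in\mathcal B$.

Group the intervals $[jG,(j+1)G)$, $j\ge1$, by the residue of $j$ modulo $P$. One group meets $\{F\ne0\}$ in measure at most $\eta^3k$. Call its intervals *guards*, and call the components of the rest of $[G,\infty)$ *blocks*. Only those that meet $[0,n]$ matter. All have integer endpoints and length at most $PG$. Distinct blocks are at distance at least $G$, and so are distinct guards.

Apply Lemma 5 to the blocks, with the numbers $(1+\eta)w_j$ and $(1+\eta)e_j$ of Lemma 4 and with $D=(1-2\eta)^2\epsilon^2$. It selects at most

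$$(1+\eta)\,k\,h\!\left(\frac{(1+\eta)S}{(1-2\eta)^2}\right)+1$$

blocks. By Lemma 4, the other blocks together contribute a signal of norm at most $(1-2\eta)\epsilon$.

Do the same for the guards, with $D=\eta^2\epsilon^2$. Since $h(x)\le x/4$, at most $\eta kS+1$ guards are selected. The other guards contribute a signal of norm at most $\eta\epsilon$.

Let $U$ be the union of $[0,G)$ and the selected blocks and guards. Then

$$\|f-f_U\|\le(1-\eta)\epsilon .$$

By Lemma 1, for large $T$ the number of intervals making up $U$ is at most

$$s_0=\big(h(S)+c_0\eta S\big)k,$$

where $c_0$ is an absolute constant. We take $\eta\le3/(4c_0)$, so that $s_0\le kS$.

We now count the possible sets $U$. There are $P$ residues, and for each residue at most $n$ blocks and guards. For $0<z\le1$, a set of at most $n$ elements has at most $z^{-s_0}(1+z)^n$ subsets of size at most $s_0$. Taking $z=\alpha S$, we find that the logarithm of the number of sets $U$ is at most

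$$s_0\ln\frac1{\alpha S}+kS+\ln P .$$

Each $U$ consists of at most $PGkS$ unit intervals. By (7) and Lemma 6, for a fixed $U$ the signals $f_U$ can be covered by $\exp(O_\eta(kS))$ balls of radius $\eta\epsilon/2$. These signals belong to $\mathcal B$, so after doubling the radius we may take the centers in $\mathcal B$.

Every $f\in\mathcal B$ is within $\epsilon$ of one of these centers. Hence

$$\bar H_\epsilon\le\frac{\Omega'}{2\pi}\left[\big(h(S)+O(\eta)S\big)\ln\frac1{\alpha S}+O_\eta(S)\right]. \tag{17}$$

*Conclusion.* Lemma 2 gives

$$\bar H_\epsilon\ge\bar C_{(1+\eta)\sqrt2\epsilon},\qquad \bar C_{2\epsilon}\le\bar H_{\sqrt2\epsilon/(1+\eta)} .$$

Apply (16) with $2S/(1+\eta)^2$ in place of $S$, and (17) with $(1+\eta)^2S/2$ in place of $S$. By (11), this gives the reverse inequalities to (17) and (16), with errors of the same form. Let $\alpha S\to0$, and then $\eta\to0$. ∎

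**Theorem 2.** *Let $C_*$ and $\mathsf e$ be given by (3) and (4), and fix $0<\delta<1$ and $0<r<1$. As $\alpha S\to0$, uniformly in $S\ge1$,*

$$\bar C^\delta_\epsilon=(1+o(1))\,C_*,\qquad \mathsf{Er}(rC_*)=(\mathsf e(r)+o(1))\,C_* .$$

*Proof.* We first pass to Gaussian noise by Lemma 7. Replacing $\epsilon$ by $(1\pm\eta)\epsilon$ multiplies $C_*$ by $1+O(\eta)$. The error exponent is monotone in the rate, and $\mathsf e$ is continuous. Also $TC_*/n\to0$ as $\alpha S\to0$, so the term $e^{-c_\eta n}$ is negligible. It therefore suffices to prove the theorem for the Gaussian error measure $\Delta_1$, uniformly in $S\ge1/2$.

Rescale amplitudes so that $\epsilon^2=n$ and $E=nS$. The noise then has variance $1/2$ per coordinate. Put

$$\ell=\frac12\ln\frac1{\alpha S},\qquad A=TC_*=n\sqrt{\alpha S\ell}.$$

Below, $o(1)$ refers to $T\to\infty$ followed by $\alpha S\to0$, with the parameters $r,b,p,v,\eta$ fixed.

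*Lower bound.* Fix $b$ with $1<b<1/r$, and $\eta>0$ with $(1-\eta)/b>r$. Let $L$ be as in Lemma 3, and set

$$m=\left\lfloor\frac{(1-\eta)A}{b\ell}\right\rfloor,\qquad w=\frac km .$$

Let $q$ be the largest power of two not exceeding $n/(2mL)$. Then $m=o(A)$ and $\ln q=(1+o(1))\ell$. As $T\to\infty$, the width $w$ tends to the positive number $b\sqrt{\alpha S\ell}/((1-\eta)S)$, which tends to zero with $\alpha S$. Hence $\Lambda(w)=(1-o(1))w$ by (10), and the signals (14) belong to $\mathcal B$.

Define $\Phi:\mathbb R^{mq}\to V$ by $\Phi\mathbf y=\sqrt{E/m}\ \Pi\sum_jy_j\phi_j$. We have

$$\frac{Ew}m=\frac{A^2}{\ell m^2}\ge\frac{b^2\ell}{(1-\eta)^2}.$$

For small $\alpha S$ and large $T$, (8) and (13) therefore give

$$\|\Phi\mathbf y\|^2\ge\frac Em\big((1-\eta)\Lambda(w)-\lambda_{N+1}\big)|\mathbf y|^2\ge a^2|\mathbf y|^2,\qquad a^2:=b^2\ln q .$$

Thus $a$ times the pseudoinverse of $\Phi$ has norm at most one. The receiver can apply this map and add suitable independent Gaussian noise. When $f_c$ is sent, it obtains

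$$Y_{i,x}=a\,\mathbf 1\{x=c_i\}+Z_{i,x},\qquad 1\le i\le m,\quad 1\le x\le q,$$

where the $Z_{i,x}$ are independent centered Gaussians of variance $1/2$. Minimum distance decoding is optimal in Gaussian noise, so $\Delta_1$ is at most the error probability of any decoder based on $Y$. We use the decoder that maximizes $\sum_iY_{i,c_i}$.

Identify the alphabet with the field $\mathbb F_q$, and put $m_0=\lceil rA/\ln q\rceil<m$. Take as the code the kernel of a uniformly random $(m-m_0)\times m$ matrix. It has at least $e^{rA}$ words. If $B_j$ is the number of words of weight $j\ge1$, then

$$\mathbb E\sum_{j\ge1}B_j\,q^{m-m_0-j}\le\sum_j\binom mj\le2^m .$$

Some such code therefore satisfies

$$B_j\le q^{j-u}\quad(j\ge1),\qquad u:=m-m_0-\frac{m\ln2}{\ln q}.$$

In particular, $B_j=0$ for $1\le j<u$.

Suppose that $c$ is sent, and fix a set $J$ of $j\ge u$ positions. At most $B_j$ codewords $c'$ differ from $c$ exactly on $J$. Put $X=\sum_{i\in J}Z_{i,c_i}$ and $X_{c'}=\sum_{i\in J}Z_{i,c'_i}$. These variables have variance $j/2$, and $X$ is independent of all the $X_{c'}$. The word $c'$ causes an error only if $X_{c'}\ge X+aj$.

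Following Gallager [15], we condition on $X$ and raise the union bound to a power $0<s\le1$. For $\theta=2a/(1+s)$, the probability that one of these words causes an error is at most

$$\mathbb E\Big[\big(B_j\,e^{\theta^2j/4-\theta X-\theta aj}\big)^s\Big]=B_j^s\,e^{-sa^2j/(1+s)}\le q^{\,s(j-u)-sb^2j/(1+s)} .$$

Take $s=\min(1,b^2-1)$. The last exponent is then nonincreasing in $j$, so it is at most its value at $j=u$. Summing over $J$ gives

$$\Delta_1\le2^m\,q^{-u\min(b^2/2,\ b^2-1)} .$$

We have $u\ln q=\big((1-\eta)/b-r+o(1)\big)A$, and $\eta$ is arbitrarily small. In units of $C_*$, the error exponent is therefore asymptotically at least

$$\left(\frac1b-r\right)\min\left(\frac{b^2}2,\ b^2-1\right).$$

In the three ranges of (4), choose respectively $b=1/(2r)$, $b=\sqrt2$, and the parameter $b$ that appears there. Each choice gives $\mathsf e(r)$. Since $\mathsf e(r)>0$ for all $r<1$, we also obtain $\bar C^\delta_\epsilon\ge(1-o(1))C_*$.

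*Upper bound.* Fix $p>0$. We apply (17) at squared radius $pA$, that is, with $S_1=E/(pA)$ in place of $S$. This ratio does not depend on $T$, and

$$\alpha S_1=\frac1p\sqrt{\frac{\alpha S}\ell},\qquad kS_1=\frac A{p\ell},\qquad \ln\frac1{\alpha S_1}=(1+o(1))\ell .$$

Since $h(S_1)\le S_1/4$, the set $\Pi\mathcal B$ is covered by

$$M_0\le\exp\left(\Big(\frac1{4p}+o(1)\Big)A\right) \tag{18}$$

balls in $V$ of squared radius $pA$.

Take a codebook with at least $e^{rA}$ words. At least half of them have error probability at most $2\Delta_1$. Let $p>1/(4r)$ and $0<v<r-1/(4p)$. Then $v<p$, because $p+1/(4p)\ge1>r$.

By (18), one ball contains at least $e^{vA}$ of these good words. Deleting all other words does not increase their error probabilities. Lemma 8 thus bounds the exponent, in units of $C_*$, by $E_\infty(p,v)$. Letting $v$ increase to its upper limit gives the bound

$$E_\infty\Big(p,\ r-\frac1{4p}\Big).$$

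It remains to choose $p$ in each range of (4).

- In the first range, let $p\downarrow1/(4r)$. The bound tends to $1/(8r)$.
- In the second range, take $p=1/\sqrt2$. Then $0<r-1/(4p)\le p/4$, and the bound is $1/\sqrt2-r$.
- In the third range, take $p=b/2$. Then $r-1/(4p)=1/(2b^3)\ge p/4$, and the bound is $(b^2-1)^2/(2b^3)$.

This proves the formula for the exponent.

For the capacity, take a codebook with $M\ge e^{r'A}$ words, where $r'>1$ is fixed. Use (18) with $p=1/2$, and assign each word to a ball that contains it. Let $\beta_i$ be the probability that the center of the ball of word $i$, plus noise, is decoded as $i$. The decoding regions are disjoint, so $\sum_i\beta_i\le M_0$.

Fix $v$ with $1/2<v<r'-1/2$. For small $\alpha S$, Markov's inequality shows that $\beta_i\le e^{-vA}$ for all but a vanishing fraction of the words. Let $\mathsf Q$ be the standard Gaussian tail function. By the Neyman–Pearson lemma, each such word has error probability at least

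$$\mathsf Q\big(\sqrt A-\mathsf Q^{-1}(e^{-vA})\big).$$

This tends to one as $T\to\infty$, because $\mathsf Q^{-1}(e^{-vA})\sim\sqrt{2vA}$. Hence $\Delta_1\to1$, and $\bar C^\delta_\epsilon\le(1+o(1))C_*$. ∎

### B. Main theorems for the logarithmic regimes

We use [2, Thm. 6] in the following form: the entropy per unit time of $\mathcal B_\Omega$ at radius $\rho$ is at least $(\Omega/\pi)\ln(\sqrt E/\rho)$.

**Theorem 3.** *For every $T$, the closure of $\mathcal B$ in the window norm contains $\sqrt\alpha\,\mathcal B_\Omega$. If $\alpha S\ge1$ and $0<\delta<1$, each of $\bar H_\epsilon$, $\bar C_{2\epsilon}$ and $\bar C^\delta_\epsilon$ equals*

$$\frac\Omega\pi\left(\ln\sqrt{\alpha S}+O(1)\right),$$

*with an absolute implied constant.*

*Proof. Lower bound.* Let $f\in\mathcal B_\Omega$ have energy less than $E$, and write it as the integral in (6). Divide $[0,n]$ into $j$ equal cells, and let $U_j$ consist of the initial fraction $\alpha$ of each cell. For every integrable $\varphi$ we have $\int_{U_j}\varphi\to\alpha\int_0^n\varphi$.

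It follows that the signals $\alpha^{-1/2}f_{U_j}$ belong to $\mathcal B$ for large $j$, and that they converge pointwise to $\sqrt\alpha f$. By (7) they are uniformly bounded, so they also converge in the window norm. This proves the inclusion.

A finite union of closed balls that covers $\mathcal B$ also covers its closure. Hence, for every $\rho>0$,

$$\bar H_\rho\ge\frac\Omega\pi\ln\frac{\sqrt{\alpha E}}\rho. \tag{19}$$

*Upper bound.* By (7) and Lemma 6 with $d\le n+1$, the class $\mathcal B$ is covered by $e^{O(n)}$ balls of radius $\sqrt{\alpha E}$. By comparison of volumes, the projection of each ball onto $V$ is covered by $(1+4\sqrt{\alpha S})^N$ balls of radius $\epsilon/2$. For large $T$, (8) places every signal within $\epsilon/2$ of its projection. This proves the formula for $\bar H_\epsilon$.

*Capacities.* The standard inequalities $H_{2\epsilon}\le C_{2\epsilon}\le H_\epsilon$ and (19) give the formula for $\bar C_{2\epsilon}$.

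By (8), for large $T$ a packing at distance $3\epsilon$ has $\Delta=0$. Hence $\bar C^\delta_\epsilon\ge\bar C_{3\epsilon}\ge\bar H_{3\epsilon}$. In the other direction, the correctly decoded parts of the noise balls of any codebook are disjoint, and they lie in $e^{H_\epsilon}$ balls of radius $2\epsilon$ in $V$. If $\Delta\le\delta$, it follows that $M(1-\delta)\le2^Ne^{H_\epsilon}$. ∎

**Theorem 4.** *Fix $S>1$ and $\Omega'$. Restrict $\mathcal B$ to the signals whose positive spectrum lies in at most $J=J(T)\ge1$ intervals of total length at most $\Omega'$. The entropy of this subclass has the following properties.*

1. *If $J=o(T)$, then $\bar H_\epsilon=(\Omega'/\pi)\ln\sqrt S$ for every $\Omega\ge\Omega'$.*
2. *If $J\ge\kappa T$ for a fixed $\kappa>0$, then $\bar H_\epsilon\to\infty$ as $\Omega\to\infty$.*

*Proof. Part 1.* The subclass contains $\mathcal B_{\Omega'}$, which gives the lower bound.

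For the upper bound, divide the normalized positive frequency axis into cells of length $L=\sqrt{n/J}\to\infty$. Given a signal, let $U$ be the union of the cells that meet its intervals, together with their mirror images. Then $|U|\le2(k+2JL)=2k+o(n)$. There are at most $2^{n/L+1}=e^{o(n)}$ possible sets $U$.

On the window, the real signals with spectrum in $U$ and energy at most $E$ form an ellipsoid with semi-axes $\sqrt{E\mu_i}$. Here $\mu_i\in[0,1]$ are the eigenvalues of the kernel $\operatorname{sinc}(\xi-\xi')$ on $U$, where $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. The traces of this operator and of its square give $\sum_i\mu_i=|U|$ and

$$\sum_i\mu_i(1-\mu_i)=\int_U\int_{U^c}\operatorname{sinc}^2(\xi-\xi')\,d\xi'\,d\xi\le|U|\int\min\left(\frac{|y|}L,1\right)\operatorname{sinc}^2y\,dy=o(n),$$

uniformly in $U$.

Fix a small $\eta>0$. The number of eigenvalues above $\eta^2$ is at most

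$$\sum_i\mu_i+\eta^{-2}\sum_i\mu_i(1-\mu_i)\le2k+o(n).$$

The ellipsoid therefore lies within $\eta\sqrt E$ of a ball of radius $\sqrt E$ and dimension $2k+o(n)$.

By Rogers' theorem [16], for fixed $\theta>1$ a $d$-dimensional ball can be covered by $\theta^de^{o(d)}$ balls whose radius is smaller by the factor $\theta$. Hence

$$\bar H_\epsilon\le\frac{\Omega'}\pi\ln\frac{\sqrt E}{\epsilon-\eta\sqrt E}.$$

Now let $\eta\to0$.

*Part 2.* Choose $w\ge\Omega'/(2\pi\kappa)$ with $S\Lambda(w)>1$. Then choose $0<\eta\le1/w$ with $(1-\eta)S\Lambda(w)>(1+\eta)^2$, and put $d=(1+\eta)\sqrt2\,\epsilon$.

The signals used in (15) have at most $k/w\le\kappa T$ sub-bands, and our choices give $\beta<1$. As $\Omega\to\infty$ we have $q\to\infty$, so the bound (15) tends to infinity. Lemma 2 transfers this bound to $\bar H_\epsilon$. ∎

## Appendix

### A. Comparison with earlier results

*Multi-band signals.* Allard and Bölcskei [3, Thm. 5] determine the entropy rate of the time-frequency limiting operator for a fixed compact spectrum. Lim and Franceschetti [4] consider an unknown spectrum and obtain the dimension rate $\Omega'/\pi$, by letting $T\to\infty$ before the grid of band edges is refined. Peleg and Shamai [17] observe that, for a fixed number of sub-bands, the information in the support does not grow with $T$. Part 1 of Theorem 4 is a routine extension of this picture. Theorems 1–3 concern the full class, in which the spectrum may vary on the scale $1/T$. We know of no earlier determination of its entropy, capacities or error exponent.

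*Sparse vectors.* It is standard that naming $K$ tones out of $W$ takes of order $K\log(W/K)$ bits [18]. Schütt [19] found the entropy of $\ell_1$ balls up to constant factors. In view of (7), his result suggests the order of magnitude of (5) for large $S$. It does not give the function $h$ or the relation $\bar C_{2\epsilon}\sim\bar H_{\sqrt2\epsilon}$, and an estimate up to constants would not suffice for Theorem 2.

*Gaussian channels.* Formula (3) has the form $x\sqrt{\ln(1/x)}$ of the low-power capacity of the optical intensity channel. That order is due to Lapidoth, Moser and Wigger [20], and the sharp constant to Li [21]. In our problem, (7) plays the role of the intensity constraint.

The signals (14) are a form of coded frequency shift keying. Their division into sections, and the grouping of errors by sections, also appear in the superposition codes of Joseph and Barron [22]. Bounding information by an entropy plus a squared radius follows Yang and Barron [23], and passing to a subcode in a small ball is the Elias–Bassalygo argument.

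### B. Proof of Lemma 8

We follow the list decoding argument of Shannon, Gallager and Berlekamp [14]. Place the center of the ball at the origin, and let $M\ge e^{vA}$ be the number of codewords.

Consider first a decoder that outputs a list of at most $K$ words, where $K$ is fixed. When only noise is received, the probabilities that the individual words are listed sum to at most $K$. At least half of these probabilities are therefore at most $2K/M$. By the Neyman–Pearson lemma, the average probability that the transmitted word is not listed is at least

$$\frac12\,\mathsf Q\Big(\sqrt{2pA}-\mathsf Q^{-1}(2Ke^{-vA})\Big)=\exp\Big(-\big((\sqrt p-\sqrt v)^2+o(1)\big)A\Big). \tag{20}$$

Taking $K=1$ proves the lemma for $v\ge p/4$.

For $v<p/4$, put $\theta=4v/p$. Write the observation as $\sqrt\theta\,\mathbf Y_1+\sqrt{1-\theta}\,\mathbf Y_2$, where

$$\mathbf Y_1=\sqrt\theta\,\mathbf x_i+\mathbf Z_1,\qquad \mathbf Y_2=\sqrt{1-\theta}\,\mathbf x_i+\mathbf Z_2,$$

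and $\mathbf Z_1,\mathbf Z_2$ are independent copies of the noise. For each value of $\mathbf Y_1$, list the words whose conditional error probability is less than

$$\pi_K=\mathsf Q\Big(\sqrt{(1-\theta)(1+1/K)\,pA}\Big).$$

By Lemma 2, among any $K+1$ words there are two at squared distance at most $2(1+1/K)pA$. Any test between these two based on $\mathbf Y_2$ has error probabilities summing to at least $2\pi_K$. The list therefore has at most $K$ entries.

Apply (20) to $\mathbf Y_1$, with $\theta p=4v$ in place of $p$. The transmitted word is missing from the list with probability at least $e^{-(v+o(1))A}$. In that event its conditional error probability is at least $\pi_K$. The average error probability is thus at least

$$\exp\Big(-\big(v+\tfrac12(1+1/K)(p-4v)+o(1)\big)A\Big).$$

Letting $K\to\infty$ gives the exponent $p/2-v$. ∎
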